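\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\mbE}{\mathbb E}
\newcommand{\mbP}{\mathbb P}
\newcommand{\mbR}{\mathbb R}
\newcommand{\mbu}{\mathbb U}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\En}{\mathcal E}
\newcommand{\Sol}{\mathcal S}
\newcommand{\I}{\mathcal I}
\newcommand{\M}{\mathfrak M}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\title[Markov mimics at stopping times]{Markov Mimics That Are Strong Markov Off A Set Of Times Of Small Dimension}
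\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a relaxed controlled martingale problem on a Polish space. Its generator has bounded measurable values, acts on an algebra that separates points, and is determined by countably many continuous test functions. Its solutions are assumed to have r.c.l.l.\ versions. Given a solution and $\kappa\in(0,1)$, we construct a Markov process, driven by a Markov control and with the same marginals, that has the strong Markov property outside a random set of times of Hausdorff dimension at most $\kappa$. No uniqueness, non-degeneracy or continuity of coefficients is needed. The exceptional set cannot in general be taken empty.
\end{abstract}

\maketitle

{\it marginals; strong Markov property; Hausdorff dimension; stochastic control.}

\section{Introduction}

In discrete time, the one-step conditional laws of a process $\{X_n\}_{n\geq0}$ define a Markov chain with the same one dimensional marginals. This chain, a \textit{Markov mimic} of $X$, also starts afresh at every stopping time, because a stopping time has only countably many values. That reasoning is not available in continuous time. Two families of paths may occupy disjoint sets of states at each fixed time, and yet touch at many random times without forgetting which family they belong to. Dynamic programming and the study of exit problems need the Markov property at random times. We therefore ask how much of the strong Markov property a mimic can be given.

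Gy\"ongy \cite{g86} showed that a non-degenerate It\^o process with bounded coefficients has the marginals of a solution of a stochastic differential equation. Brunick and Shreve \cite{bs13} removed non-degeneracy. Bhatt and Borkar \cite{BB} and Kurtz and Stockbridge \cite{KS} treated controlled martingale problems. These results produce a Markov control, but the controlled process need not be Markov. A Markov mimic was obtained by Borkar \cite{b86} for non-degenerate diffusions with controlled drift. Athreya, Borkar and Gadhiwala \cite[Theorem 2.4]{ABG} obtained one for relaxed controlled martingale problems. They assume density and range conditions on the generator, and that the problem with the averaged control has a Markov solution. Without uniqueness, Markov processes with given marginals have been built by repeated markovianisation by Boubel and Juillet \cite{BJ} on the line, and by Pitcho \cite{P} under a compactness hypothesis on the conditional laws.

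Less is known at stopping times. A mimic can be Markov without being strong Markov \cite{bs13,BLPS}. Krylov's selection \cite{Kry} yields strong Markov solutions, but does not prescribe their marginals. Strong Markov martingales with given marginals are constructed on the line in \cite{Low}, and in $\mbR^d$ after Gaussian smoothing of the marginals in \cite{PRS}. The closest result that we know is that of Beznea, C\^impean and R\"ockner \cite{BCR}. They represent a solution of a Fokker--Planck equation with measurable coefficients by a right process, assuming regularity of its density and uniqueness among the solutions that it dominates.

Here we make no uniqueness assumption. A strong Markov mimic then need not exist (Example \ref{eg:wait}), and a Markov mimic can violate the strong Markov property on a set of times of dimension one (Example \ref{eg:cantor}). Theorem \ref{thm:main} shows that, for each $\kappa\in(0,1)$, some Markov mimic violates it only on a set of times of zero $\kappa$-dimensional Hausdorff measure. Of the five assumptions in \cite{ABG} we keep the first two, which concern the domain of the generator. For the statement at stopping times we also assume that the test functions determining the generator are continuous and that solutions have r.c.l.l.\ versions. As an application, every It\^o process with bounded coefficients has a mimic that is strong Markov on almost every level set of each Lipschitz function (Example \ref{eg:ito}).

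The proof uses two operations that preserve marginals. One is markovianisation at a fixed time, as in \cite{b91,ABG}. The other is the familiar coupling device of exchanging the futures of two paths where they meet. We take a minimal compact set of solutions closed under both, and show that its generic element has the required properties. The use of minimal sets and Baire category is modelled on the theory of separately continuous semigroups and maps, cf.\ \cite{Nam}. We also borrow the sewing argument of \cite{FPM}, and Hawkes's use of a random Cantor set to lower dimension \cite{Haw}.

Section \ref{sec:mimic} states the main result, reduces it to a selection theorem, and gives examples. Section \ref{sec:switch} proves the selection theorem.

\section{Markov mimics at stopping times}\label{sec:mimic}

Let $E$ and $\mbu$ be Polish spaces. We write $\mathcal P(\cdot)$ for probability measures, $\mathcal B_b(\cdot)$ for bounded Borel functions, and $\mathcal H^\kappa$ for $\kappa$-dimensional Hausdorff measure. Let $\A:\D(\A)\subset\mathcal B_b(E)\to\mathcal B_b(E\times\mbu)$ be linear, and put $\bar\A f(x,v)=\int\A f(x,u)\,v(du)$ for $v\in\mathcal P(\mbu)$.

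\begin{definition}
A progressively measurable $E\times\mathcal P(\mbu)$-valued process $(X,U)$ on a filtered probability space solves the \textit{relaxed controlled martingale problem} for $(\A,\nu)$ if $X_0$ has law $\nu$ and $f(X_t)-\int_0^t\bar\A f(X_r,U_r)\,dr$ is a martingale for each $f\in\D(\A)$. The control is \textit{Markov} if $U_t=\bar v(X_t,t)$ for a Borel map $\bar v$.
\end{definition}

{\bf Assumptions:}
\begin{enumerate}
\item[(A1)] There are $g_1,g_2,\ldots\in\D(\A)$ such that the graph of $\A$ lies in the bounded pointwise closure of $\{(g_k,\A g_k):k\geq1\}$.
\item[(A2)] $\D(\A)$ is an algebra, contains the constants and separates points, and $\A1=0$.
\item[(R)] The $g_k$ are continuous, and the state process of every solution for $(\A,\nu)$ has an r.c.l.l.\ modification.
\end{enumerate}

\begin{remark}
(A1) and (A2) are as in \cite{ABG}. Assumptions (A3)--(A5) of that paper are not used. Condition (R) holds if $E$ is compact and the $g_k$ are continuous. It also holds for diffusions on $\mbR^d$ with bounded measurable coefficients. It asks for no continuity of $\A f$.
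\end{remark}

The main result is part (ii) of the following theorem. Part (i) is a step in its proof.

\begin{theorem}\label{thm:main}
Assume (A1) and (A2). Let $(X,U)$ solve the relaxed controlled martingale problem for $(\A,\nu)$, and let $\kappa\in(0,1)$. Then there is a solution $X'$ with a Markov control such that the following hold.
\begin{enumerate}
\item[(i)] $X'$ is a Markov process, and $X'_t$ has the law of $X_t$ for every $t\geq0$.
\item[(ii)] Suppose that (R) also holds. Take $X'$ r.c.l.l., and let $\{\G_t\}$ be the usual right-continuous augmentation of its natural filtration. There are a Borel family $\{P_{t,x}\}$ of laws on $D([0,\infty);E)$ and an optional random set $B\subset[0,\infty)$ with
$$\mathcal H^\kappa(B)=0\quad\text{a.s.},$$
such that for every $\{\G_t\}$-stopping time $\tau$,
\begin{equation}\label{eq:smp}
\mathrm{Law}(X'_{\tau+\cdot}\mid\G_\tau)=P_{\tau,X'_\tau}\quad\text{a.s. on }\{\tau<\infty,\ \tau\notin B\}.
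\end{equation}
\end{enumerate}
\end{theorem}

\noindent{\it The space of mimics:} By (A1) and (A2), the $g_k$ separate points. So $x\mapsto(g_k(x))_k$ identifies $E$ with a Borel subset of a compact product of intervals. Let $\hat E$ be its closure. The set $\D_0$ of polynomials in the $g_k$ with rational coefficients is dense in $C(\hat E)$. Let $\mu_t$ be the law of $X_t$, and define $\bar v$ by the disintegration
$$dt\,\mbE[\delta_{X_t}(dx)U_t(du)]=dt\,\mu_t(dx)\,\bar v(x,t)(du).$$
Put $\mathcal L_tf(x)=\bar\A f(x,\bar v(x,t))$ on $E$, and $\mathcal L_tf=0$ on $\hat E\setminus E$.

We work first on $[0,1]$. For a closed interval $I\subset[0,1]$, let $\Omega_I=D(I;\hat E)$, with coordinate process $\omega$ and uncompleted natural filtration $\{\F_t\}$. Let $\Sol$ be the set of laws on $\Omega_{[0,1]}$ with marginals $\mu_t$ under which
$$M^f_t=f(\omega_t)-\int_0^t\mathcal L_rf(\omega_r)\,dr,\qquad f\in\D_0,$$
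are martingales. We use the topology of convergence of finite dimensional distributions. The law of $\omega|_I$ under $P$ is $P_I$, and $K_I=\{P_I:P\in K\}$.

Let $Q=\int Q_x\,\mu_t(dx)$ and $Q'=\int Q'_x\,\mu_t(dx)$ be measures, possibly signed, on $\Omega_{[a,t]}$ and $\Omega_{[t,b]}$, where $Q_x$ and $Q'_x$ are carried by $\{\omega_t=x\}$. We write $Q\otimes Q'$ for the image of $\int Q_x\times Q'_x\,\mu_t(dx)$ under concatenation. Put $P\otimes_tP'=P_{[0,t]}\otimes P'_{[t,1]}$. Thus $P$ is Markov if and only if $P=P\otimes_tP$ for all $t$. For laws with marginals $\mu_t$, telescoping gives the total variation bound
\begin{equation}\label{eq:tv}
\|Q_1\otimes\cdots\otimes Q_k-Q'_1\otimes\cdots\otimes Q'_k\|\leq\textstyle\sum_i\|Q_i-Q'_i\|.
\end{equation}

\begin{lemma}\label{lem:S}
The set $\Sol$ is nonempty, compact, metrizable, tight on $\Omega_{[0,1]}$, and closed under each $\otimes_t$. The coordinate process is continuous in probability, uniformly over $\Sol$. For bounded Borel $z_i$, the map $P\mapsto E_P\prod_{i\leq k}z_i(\omega_{t_i})$ is continuous. The operation $\otimes$ is continuous in each factor separately.
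\end{lemma}

\begin{proof}
Let $\Sol^*\supset\Sol$ consist of the laws with marginals $\mu_t$ such that
$$|E[f(\omega_{t+h})-f(\omega_t)\mid\F_t]|\leq h\|\A f\|_\infty,\qquad f\in\D_0.$$
Taking $f=g_k$ and $f=g_k^2$ gives $E[(g_k(\omega_{t+h})-g_k(\omega_t))^2\mid\F_t]\leq c_kh$. This yields uniform continuity in probability and tightness \cite[Theorem 3.8.6]{EK}, so $\Sol^*$ is compact and metrizable. The same estimates hold for $X$. By martingale regularisation $X$ has an r.c.l.l.\ modification in $\hat E$, whose law $P^0$ lies in $\Sol^*$. Splitting increments at $t$ shows that $\Sol$ and $\Sol^*$ are closed under $\otimes_t$.

Approximating $z_i$ in $L^1(\mu_{t_i})$ by continuous functions proves the continuity of $E_P\prod z_i(\omega_{t_i})$ on $\Sol^*$. Hence $\Sol$ is closed. Separate continuity follows by conditioning the fixed factor on the state at the junction.

To see that $\Sol\neq\emptyset$ we use a shifted grid, in the spirit of \cite{bs13}. For $f\in\D_0$ let $\beta_t=\bar\A f(X_t,U_t)-\mathcal L_tf(X_t)$. Then $\mbE[\beta_t\mid X_t]=0$ for a.e.\ $t$, and for these $t$,
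$$e_h(t):=\mbE\Big|\mbE\Big[\int_t^{t+h}\beta_r\,dr\Bigm|X_t\Big]\Big|\leq\int_t^{t+h}\mbE|\beta_r-\beta_t|\,dr.$$
Continuity of translations in $L^1$ gives $h^{-1}\int_0^1e_h(t)\,dt\to0$. Averaging over the shift, we find grids $\pi_n=(\theta_n+h_n\mathbb Z)\cap[0,1]$ with $h_n\to0$ and $\sum_{t\in\pi_n}e_{h_n}(t)\to0$ for each $f\in\D_0$. Let $P^n\in\Sol^*$ be the $\otimes$-product of the restrictions of $P^0$ to the cells of $\pi_n$. For $r<r'$ and $\F_r$-measurable $H$ with $|H|\leq1$,
$$|E_{P^n}[H(M^f_{r'}-M^f_r)]|\leq\textstyle\sum_{t\in\pi_n}e_{h_n}(t)+4h_n\|\A f\|_\infty.$$
Every limit point of $\{P^n\}$ therefore lies in $\Sol$.
\end{proof}

\noindent{\it Measuring sets of times:} Let $\I_n$ be the set of closed dyadic subintervals of $[0,1]$ of length $2^{-n}$. For $0<s\leq1$, let $\M_s$ be the set of measures $m$ on $[0,1]$ with $m(J)\leq|J|^s$ for all dyadic intervals $J$. It is a compact convex set of atomless measures. Define the seminorm
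$$N_s(g)=\sup_{m\in\M_s}\int|g|\,dm\ \leq\ \sup|g|.$$
Functions on a subinterval are extended by zero, and $\sup_J$ denotes the supremum over the interior of $J$. For $\eta>0$,
\begin{equation}\label{eq:N1}
N_s(g)\leq\eta+\eta^{-1}2^{-ns}\sum_{J\in\I_n}\sup_J|g|^2.
\end{equation}
An r.c.l.l.\ function oscillates by more than $\eta$ on a number of intervals of $\I_n$ that is bounded in $n$. For such $g$, therefore,
\begin{equation}\label{eq:N2}
N_s\Big(\sum_{J\in\I_n}1_J\operatorname{osc}_Jg\Big)\longrightarrow0.
\end{equation}

For a law $Q$ on $\Omega_{[a,b]}$ and a bounded Borel function $z$ on $\hat E$, put $Qz(x)=E_Q[z(\omega_b)\mid\omega_a=x]$. Let $Z^{Q,z}$ be the r.c.l.l.\ version of $E_Q[z(\omega_b)\mid\F_{t+}]$. From now on $u$ denotes a continuous function on $[0,1]\times\hat E$, and $u(\omega)$ is the process $t\mapsto u(t,\omega_t)$ on the interval under discussion. Finitely many such functions, given on adjacent intervals, can be joined into one by interpolating over short intervals. This has an arbitrarily small effect on $N_s$, and we do it without comment.

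\begin{definition}
A Markov law $P\in\Sol$ is \textit{$s$-regular} if
$$\inf_uE_PN_s\big(Z^{P_J,z}-u(\omega)\big)=0$$
for every dyadic interval $J$ and every $z\in\mathcal B_b(\hat E)$.
\end{definition}

Every Markov law in $\Sol$ is $1$-regular. Indeed, $N_1$ is the $L^1(dt)$ norm, and $Z^{P_J,z}_t$ is a.s.\ a function of $\omega_t$ for all but countably many $t$. Section \ref{sec:switch} is devoted to the following selection theorem.

\begin{theorem}\label{thm:select}
Under (A1) and (A2), $\Sol$ contains a $\kappa$-regular Markov law for every $\kappa\in(0,1)$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Theorem \ref{thm:select} on each interval $[k,k+1]$, and join the resulting laws by $\otimes$. Let $X'_t=\omega_t$ if $\omega_t\in E$, and let $X'_t$ be a fixed point of $E$ otherwise. This is a progressively measurable Markov process with marginals $\mu_t$. With the control $\bar v(X'_t,t)$, the martingale property holds for each $g_k$. By (A1) and dominated convergence it holds on $\D(\A)$. This proves (i).

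Under (R), the r.c.l.l.\ modification of $X'$ is also right-continuous in $\hat E$, so it is indistinguishable from $\omega$. Consider the countably many functions $F=\prod_if_i(\omega_{r_i})$, with $f_i\in\D_0$ and dyadic $r_i>0$. Put $r(F)=\min_ir_i$, and let $Z^F$ be the r.c.l.l.\ martingale $E[F\mid\G_t]$. Split $[0,r(F)]$ into finitely many dyadic intervals $J$ of length at most one. By the Markov property, $Z^F$ has the form $Z^{P_J,z}$ in the interior of each $J$.

On $J$, choose $u_n$ with $EN_\kappa(Z^F-u_n(\omega))\leq2^{-n}$, and let $w_F=\limsup_nu_n$. Almost surely $\sum_nN_\kappa(Z^F-u_n(\omega))<\infty$. In that case $u_n(\omega)\to Z^F$ $m$-a.e., for all $m\in\M_\kappa$ at once. By Frostman's lemma \cite[Theorem 8.8]{Mat}, a Borel subset of $[0,1]$ of positive $\mathcal H^\kappa$ measure carries a nonzero element of $\M_\kappa$. The same holds on each unit interval. So the optional set
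$$B=\bigcup_F\{t<r(F):Z^F_t\neq w_F(t,\omega_t)\}$$
is a.s.\ $\mathcal H^\kappa$-null.

Put $F^t=\prod_if_i(\omega_{r_i-t})$ for $t<r(F)$, and $F^t=0$ otherwise. By right-continuity of paths, the Borel map $(t,p)\mapsto(t,(E_pF^t)_F)$ is injective on $[0,\infty)\times\mathcal P(D([0,\infty);E))$. It therefore has a Borel range and a Borel inverse. Let $(t,P_{t,x})$ be the preimage of $(t,(1_{\{t<r(F)\}}w_F(t,x))_F)$ when there is one. Otherwise let $P_{t,x}$ be the point mass at the constant path $x$. By optional sampling, the conditional law $p$ of $X'_{\tau+\cdot}$ given $\G_\tau$ satisfies $E_pF^\tau=1_{\{\tau<r(F)\}}Z^F_\tau$ a.s., for all $F$. This gives \eqref{eq:smp}.
\end{proof}

\begin{remark}\mbox{}
\begin{itemize}
\item The control $\bar v$ does not depend on $\kappa$. It reproduces the joint marginal of state and action at almost every time, so expected running costs are unchanged.
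\item The process $X'$ may depend on $\kappa$. We do not know whether $B$ can always be taken countable, or of dimension zero.
\item The theorem concerns the process started from $\nu$. Under our assumptions there may be initial states from which no solution exists.
\end{itemize}
\end{remark}

The set $B$ is small enough to miss most level sets.

\begin{corollary}\label{cor:level}
In the setting of Theorem \ref{thm:main}(ii), let $\zeta$ be a real process with locally $\kappa$-H\"older paths. Then the following holds for Lebesgue-almost every $c\in\mbR$: for every stopping time $\tau$, the identity in \eqref{eq:smp} is true a.s.\ on $\{\tau<\infty,\ \zeta_\tau=c\}$.
\end{corollary}

\begin{proof}
A locally $\kappa$-H\"older map sends $\mathcal H^\kappa$-null sets to Lebesgue-null sets. So $\zeta(B)$ is a.s.\ Lebesgue-null. The set $\{c\in\zeta(B)\}$ is jointly measurable after completion, by the projection theorem. By Fubini's theorem it has probability zero for almost every $c$.
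\end{proof}

\subsection{Examples}

In these examples $\D(\A)$ is spanned by the constants and the $C^2$ functions of compact support. Then (A1), (A2) and (R) hold.

\begin{example}\label{eg:ito}
Let $dX_t=b_t\,dt+\sigma_t\,dW_t$ in $\mbR^d$, with $b$ and $\sigma$ bounded and progressively measurable. The matrix $\sigma$ may be degenerate or zero. Take $(b_t,\sigma_t\sigma_t^T)$ as the control, and let $\kappa=1/3$. Then $X'$ is a weak solution of Gy\"ongy's equation, with drift $\mbE[b_t\mid X_t=x]$ and diffusion matrix $\mbE[\sigma_t\sigma_t^T\mid X_t=x]$. Its paths are locally $\kappa$-H\"older. So Corollary \ref{cor:level} applies to $\zeta_t=\phi(t,X'_t)$ for every locally Lipschitz $\phi$, with the same $X'$ and the same $P_{t,x}$. For instance, if $X_0=0$, then $X'$ is strong Markov at its exit time from $\{|x|<c\}$ for almost every $c>0$.
\end{example}

The next example shows that $B$ cannot be dropped.

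\begin{example}\label{eg:wait}
Let $E=\mbR$, with the velocity in $[0,1]$ as the control. Let $X_t=(t-T)^+$, where $T$ is exponential. A continuous mimic $X'$ is nondecreasing, and it leaves $0$ at a time $T'$ with the law of $T$. Since $X'_t\leq(t-T')^+$ and the means agree, equality holds. Suppose \eqref{eq:smp} held with $B=\emptyset$. At deterministic times it says that $P_{t,0}$ waits at $0$, for every $t$. At the stopping time $T'$ it says that $P_{t,0}$ leaves $0$ at once, for almost every $t$. This is a contradiction.
\end{example}

Finally, (ii) does not follow from (i).

\begin{example}\label{eg:cantor}
Let $\Gamma\subset[1,2]$ be a compact Lebesgue-null set of dimension one. Let $h\geq0$ be smooth, with bounded derivative and zero set $\Gamma$. Let $Y_t=Y_0+t$ with $Y_0$ uniform on $[0,1]$, and let $\sigma$ be an independent fair sign. Regard $\sigma$ as the control of $X_t=(Y_t,\sigma h(Y_t))$. At each fixed time, $X_t$ a.s.\ determines the whole path. So $X$ is a Markov mimic of itself, and every random time is a stopping time. When $t\in\Gamma-Y_0$, the two signs give the same state and different futures, so any kernel is wrong for one of them. By the section theorem, any $B$ for which $X$ satisfies \eqref{eq:smp} has dimension one with probability at least $1/2$.
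\end{example}

\section{Markovianising where paths meet}\label{sec:switch}

\subsection{Switching}
Fix a Markov law $P\in\Sol$.

\begin{definition}
A \textit{clock} for $P$ is a finite atomless random measure $C$ on $[0,1]$ such that, for each dyadic interval $J$, $C(J)$ is $P$-a.s.\ a function of $\omega|_J$. Its \textit{energies} are
$$\En_d(C;J)=\sum_{J'\subset J\text{ dyadic}}|J'|^{-d}E_P[C(J')^2],\qquad\En_d(C)=\En_d(C;[0,1]).$$
\end{definition}

Let $J=[a,b]$ be dyadic. Let $C$ be an integrable atomless random measure on $J$ whose distribution function is adapted to the completed filtration of $\omega|_J$. A clock of finite energy has these properties. Put $\rho(dt,d\omega)=C(\omega,dt)P_J(d\omega)$. Let $\Pi(dt,d\omega,d\omega')$ be the coupling of two copies of $\rho$ that share the value of $(t,\omega_t)$ and are conditionally independent given it. Let $\omega\oplus_t\omega'$ follow $\omega$ up to time $t$ and $\omega'$ afterwards. Define
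$$\Delta_J^C=\big(\text{image of $\Pi$ under }(t,\omega,\omega')\mapsto\omega\oplus_t\omega'\big)-C(J)P_J.$$
If $C$ is multiplied by a deterministic nonnegative step function of time, then $\Delta^C_J$ depends linearly on that function.

For a Borel function $z$ with values in the unit ball of some $\mbR^k$, put
\begin{align*}
V_J(C,z)&=\inf_uE_P\int_J|Z^{P_J,z}_t-u(t,\omega_t)|^2\,C(dt),\\
\delta(Q,z)&=\min_vE_Q|z(\omega_b)-v(\omega_a)|^2=\|z\|^2_{L^2(\mu_b)}-\|Qz\|^2_{L^2(\mu_a)}.
\end{align*}
The infimum is unchanged if $u$ is allowed to be Borel, or is required to satisfy $|u|\leq1$. The quantity $V_J$ measures the failure of the strong Markov property at the times charged by $C$. The quantity $\delta$ is the variance lost across $J$. Switching converts the first into the second.

\begin{lemma}\label{lem:switch}
For each clock $C$ with $\En_0(C)<\infty$, the construction below gives a Markov law $P^C\in\Sol$. For dyadic $J$, the law $P^C_J$ depends only on $P_J$ and $C|_J$, and
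\begin{align}
\|P^C_J-P_J\|&\leq2E_PC(J),\label{eq:s1}\\
\|P^C_J-P_J-\Delta^C_J\|&\leq7\En_0(C;J),\label{eq:s2}\\
\delta(P^C_J,z)&\geq V_J(C,z)-22\En_0(C;J).\label{eq:s3}
\end{align}
\end{lemma}

\begin{proof}
{\it One switch.} Both $(t,\omega)$ and $(t,\omega')$ have distribution $\rho$ under $\Pi$. So the one dimensional marginals of $\Delta^C_J$ vanish.

Next, $\Delta^C_J$ annihilates $H(M^f_{r'}-M^f_r)$ for $r<r'$ in $J$ and bounded $\F_r$-measurable $H$. To see this, split the increment at $t^*=(t\vee r)\wedge r'$. The part before $t^*$ vanishes unless $t>r$, and then it contributes equally to the two terms of $\Delta^C_J$. For the part after $t^*$, integrate out $\omega$ in the first term. Each term then has the form $E_P\int\tilde H_t\,(M^f_{r'}-M^f_{t^*})\,C(dt)$, where $\tilde H_t$ is a bounded Borel function of $t$ and of the path stopped at $t\vee r$. This is zero by optional projection, because $C$ is adapted.

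Let $C'$ be $C|_J$ stopped when its mass reaches $1/2$, and put $R_J=P_J+\Delta_J^{C'}$. By the above, $R_J$ is a probability measure with marginals $\mu_t$ that solves the martingale problem on $J$. If $\rho'\leq\rho$ are finite measures with masses $p'\leq p$, then $\|\rho\times\rho/p-\rho'\times\rho'/p'\|\leq3(p-p')$. Applying this for each value of $(t,\omega_t)$ gives
\begin{equation}\label{eq:trunc}
\|R_J-P_J-\Delta^C_J\|\leq4E_P(C(J)-\tfrac12)^+\leq2E_P[C(J)^2].
\end{equation}
Let $\Pi'$ be the coupling built from $C'$. Since $1-C'(J)\geq C'(J)$, every $v$ satisfies
\begin{align*}
E_{R_J}|z(\omega_b)-v(\omega_a)|^2&\geq\int\big(|z(\omega_b)-v(\omega_a)|^2+|z(\omega'_b)-v(\omega_a)|^2\big)\,d\Pi'\\
&\geq\tfrac12\int|z(\omega_b)-z(\omega'_b)|^2\,d\Pi'.
\end{align*}
The last expression is the integrated conditional variance of $z(\omega_b)$ given $(t,\omega_t)$. By optional projection and Jensen's inequality it is at least $V_J(C',z)$. Hence
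\begin{equation}\label{eq:diss}
\delta(R_J,z)\geq V_J(C,z)-4E_P(C(J)-\tfrac12)^+\geq V_J(C,z)-2E_P[C(J)^2].
\end{equation}

{\it Sewing.} Let $J_0,J_1$ be the halves of $J$. Because $P$ is Markov and $C$ is a clock,
\begin{gather*}
\Delta^C_J=\Delta^C_{J_0}\otimes P_{J_1}+P_{J_0}\otimes\Delta^C_{J_1},\\
\|(R_{J_0}-P_{J_0})\otimes(R_{J_1}-P_{J_1})\|\leq4E_P[C(J_0)C(J_1)]\leq E_P[C(J)^2].
\end{gather*}
With \eqref{eq:trunc} for $J$, $J_0$ and $J_1$, this gives $\|R_{J_0}\otimes R_{J_1}-R_J\|\leq5E_P[C(J)^2]$. By \eqref{eq:tv}, the laws $\bigotimes_{J\in\I_n}R_J$ converge in total variation. Their limit is $P^C\in\Sol$, and $\|P^C_J-R_J\|\leq5\En_0(C;J)$. Now \eqref{eq:s1} follows from \eqref{eq:tv}, and \eqref{eq:s2} from \eqref{eq:trunc}. Inequality \eqref{eq:s3} follows from \eqref{eq:diss}, since $\delta(\cdot,z)$ is $4$-Lipschitz in total variation.

By \eqref{eq:tv}, the identity $Q=Q\otimes_tQ$ survives limits in total variation. So it holds for $P^C$ at dyadic $t$. For any other $t$, it holds for the law obtained by deleting $C$ on a dyadic interval $J\ni t$. That law is within $2E_PC(J)$ of $P^C$. Letting $J$ shrink shows that $P^C$ is Markov.
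\end{proof}

The next lemma supplies clocks. We define $V_J(M,z)$ by the same formula when $M$ is not adapted.

\begin{lemma}\label{lem:clock}
Let $M$ be a random measure, carried by a dyadic interval $J$, with values in a fixed multiple of $\M_s$. There is a clock $C$ carried by $J$ such that $V_J(C,z)=V_J(M,z)$ for all $z$ and, for all dyadic $L$,
$$E_PC(L)=E_PM(L),\qquad E_P[C(L)^2]\leq16E_P[M(L)^2].$$
\end{lemma}

\begin{proof}
On each $J'\in\I_n$, let $C^n$ be the dual optional projection of $M$ for the usual augmentation of the filtration of $\omega|_{J'}$. Let $L$ be dyadic with $|L|\geq2^{-n}$. Then $C^n(L)$ is a function of $\omega|_L$, with mean $E_PM(L)$.

For $0\leq Y\in L^2(P)$, put
$$Y^*=\sup_{a\text{ dyadic}}E_P[Y\mid\omega|_{[a,1]}],\qquad Y^{**}=\sup_tE_P[Y^*\mid\F_{t+}].$$
By the Markov property, the optional projection of $Y$ for the filtration of $\omega|_{J'}$ is at most $Y^{**}$. Two applications of Doob's inequality give
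$$E_P[YC^n(L)]\leq E_P[Y^{**}M(L)]\leq4\|Y\|_2\|M(L)\|_2.$$
So $\|C^n(L)\|_2\leq4\|M(L)\|_2$.

By Mazur's lemma and a diagonal argument, some convex combinations of $\{C^n:n\geq k\}$ converge as $k\to\infty$, in $L^2$ and a.s., on every dyadic interval. The limit $C$ satisfies the two displayed relations of the lemma. It extends to an atomless measure, because $\sum_{L\in\I_n}E_P[C(L)^2]\to0$. Hence it is a clock.

The process $G=|Z^{P_J,z}-u(\omega)|^2$ is bounded and r.c.l.l. By the Markov property it is adapted to each of the filtrations used above. Thus $E_P\int G\,dC^n=E_P\int G\,dM$. This passes to the limit, since $G$ has countably many discontinuities and $C$ is atomless.
\end{proof}

We also need to compare conditional expectations under nearby laws.

\begin{lemma}\label{lem:couple}
Let $Q,Q'$ be laws on $\Omega_J$, let $|z|\leq1$, and let $0<\eps\leq1$. There is a coupling of $Q$ and $Q'$ under which, outside an event of probability at most $5\|Q-Q'\|/\eps$, the two paths agree and $\sup_J|Z^{Q,z}-Z^{Q',z}|\leq\eps$.
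\end{lemma}

\begin{proof}
We may suppose that $\|Q-Q'\|<1$. Use the maximal coupling, whose common part $R=Q\wedge Q'$ has mass $1-\|Q-Q'\|/2$. Let $h_t$ be the $Q$-martingale of $dR/dQ$. Bayes' formula gives $|Z^{Q,z}_t-Z^{R,z}_t|\leq2(1-h_t)$ $R$-a.s. By the maximal inequality, $Q(\sup_t(1-h_t)>\eps/4)\leq2\|Q-Q'\|/\eps$. The same holds for $Q'$. Add the three exceptional probabilities.
\end{proof}

\subsection{A minimal set of mimics}
Fix $\kappa\in(0,1)$.

\begin{definition}
A nonempty closed set $K\subset\Sol$ is \textit{stable} if it has the following two properties.
\begin{enumerate}
\item[(K1)] If $P,P'\in K$ and $t\in[0,1]$, then $P\otimes_tP'\in K$.
\item[(K2)] Let $\alpha\in(\kappa,1]$, let $P\in K$ be an $\alpha$-regular Markov law, and let $C$ be a clock for $P$ with $\En_{d'}(C)<\infty$ for some $d'>\alpha-\kappa$. Then $P^C\in K$.
\end{enumerate}
\end{definition}

The set $\Sol$ is stable. By compactness, so is the intersection of a chain of stable sets. Zorn's lemma gives a minimal stable set $K$, which we fix from now on.

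\begin{proposition}\label{prop:markov}
The Markov laws contain a dense $G_\delta$ subset of $K$.
\end{proposition}

\begin{proof}
Fix $\eps>0$ and finitely many pairs $(r_i,z_i)\in[0,1]\times\mathcal B_b(\hat E)$. Call $Q\in K_{[a,1]}$ \textit{safe} if
\begin{equation}\label{eq:safe}
E_Q\big|E_Q[z_i(\omega_{r_i})\mid\F_t]-E_Q[z_i(\omega_{r_i})\mid\omega_t]\big|^2\leq\eps\quad\text{whenever }a\leq t\leq r_i.
\end{equation}

{\it Safe laws on $[0,1]$ exist.} The law on $[1,1]$ is safe. Order the safe laws by extension. Suppose the left endpoints of a chain decrease to $a$. Compactness gives a common extension in $K_{[a,1]}$. It satisfies \eqref{eq:safe} for $t>a$ by martingale convergence, and trivially for $t=a$. So there is a maximal safe law $Q$, on some interval $[a,1]$.

Suppose $a>0$. Attach to $Q$, by $\otimes$, any element of $K_{[a-h,a]}$, where no $r_i$ lies in $[a-h,a)$. For $t\geq a$, the left side of \eqref{eq:safe} does not change. For $t<a$ it is at most $\inf_vE|z'_i(\omega_a)-v(\omega_t)|^2$, where $z'_i=Q_{[a,r_i]}z_i$. Take $v$ continuous and close to $z'_i$ in $L^2(\mu_a)$. By Lemma \ref{lem:S} the bound is then below $\eps$ for small $h$. This contradicts maximality, so $a=0$.

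{\it Safe laws are dense.} Let $K^0$ be the set of $P\in K$ that lie in the closure of the safe laws for every choice of $\eps$ and of the pairs. It is closed, and it is nonempty by compactness. It satisfies (K2), since $P^C$ is Markov.

For (K1), let $P,P'\in K^0$, and let $W$ be an open neighbourhood of $P\otimes_tP'$. Choose a safe $Q'$ with $P\otimes_tQ'\in W$. Replace each pair that has $r_i>t$ by $(t,Q'_{[t,r_i]}z_i)$. Then choose $Q$ safe for the new pairs, with $Q\otimes_tQ'\in W$. This product is safe for the original pairs, because forgetting the path before $t$ can only decrease the left side of \eqref{eq:safe}. By minimality, $K^0=K$.

{\it The generic law is Markov.} Fix dyadic $0<q<r$ and $f\in\D_0$. Let $H$ be a polynomial with rational coefficients in finitely many $g_k(\omega_{q'})$, with dyadic $q'\leq q$. On $[q,r]\times K$ define
$$\phi(t,Q)=\inf_{v\in C(\hat E)}E_Q|H-v(\omega_t)|^2,\qquad\chi(t,Q)=E_Q\big|E_Q[f(\omega_r)\mid\F_t]-H\big|^2.$$
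The function $\phi$ is upper semicontinuous. The function $\chi$ is lower semicontinuous, being the supremum of $E_Q[2G(f(\omega_r)-H)-G^2]$ over continuous cylinder functions $G$ of times before $t$. So $\{Q:\max_t(\phi-2\chi)(t,Q)<3\eps\}$ is open. It contains the laws that are safe for $(r,f)$, and hence is dense.

By Baire's theorem, on a dense $G_\delta$ set of laws $P$ we have $\phi\leq2\chi$ for all $q,r,f,H$ and all $t\in[q,r]$. Given $0<t<r$, let $H$ approach $E_P[f(\omega_r)\mid\F_t]$ in $L^2(P)$, with $q\leq t$. It follows that this conditional expectation is a function of $\omega_t$. Thus $P$ is Markov.
\end{proof}

\subsection{Lowering the exponent}
In this subsection we suppose that $K$ contains an $\alpha_0$-regular Markov law for some $\alpha_0\in(\kappa,1]$. We put
$$s=\max(\kappa,\ \alpha_0-\kappa/2),$$
and show that $K$ contains an $s$-regular Markov law. Conditional expectations are only weakly continuous on $K$. We therefore allow averaging over several nearby laws.

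\begin{definition}
Let $I=[a,b]\subset[0,1]$. A \textit{scheme} on $I$ consists of a finitely valued random variable $e$, laws $Q^e\in K_I$ called its \textit{outcomes}, and a filtration $\{\mathcal C_t\}$ contained in $\sigma(e)$. Given $e$, the path $\omega$ is drawn from $Q^e$. For $z\in\mathcal B_b(\hat E)$, let $Y$ be the right-continuous regularisation of $E[z(\omega_b)\mid\F_t\vee\mathcal C_t]$. The \textit{cost} of the scheme for $z$ is
$$\inf EN_s\big(Y-u^e(\omega)\big),$$
where the infimum is over families of continuous functions $u^e$.

Let $K'$ be the set of $P\in K$ with the following property. For every $I$, every $z$ and every neighbourhood $W$ of $P_I$ in $K_I$, there are schemes with all outcomes in $W$ and arbitrarily small cost for $z$.
\end{definition}

The set $K'$ is closed. We shall show that it is stable.

Schemes can be \textit{mixed}: choose one of finitely many at random, and reveal the choice at time $a$. The costs are then averaged.

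Schemes on adjacent intervals can be \textit{concatenated}: take their variables $e$ independent, join the outcomes by $\otimes$, and reveal each $e$ completely when its interval ends. Each $e$ is independent of the state at any fixed time, since all outcomes have marginals $\mu_t$. So the pairs $(e,\omega)$ on the two sides of a junction are conditionally independent given the state there. On each interval, $Y$ is therefore the martingale of the scheme for that interval. Its terminal function is the conditional mean of $z(\omega_b)$ given the state at the right endpoint.

\begin{lemma}\label{lem:replace}
Let $Q=Q_{J_1}\otimes\cdots\otimes Q_{J_k}\in K_I$ and $O\subset\{1,\ldots,k\}$. Suppose that $Q_{J_i}\in K'_{J_i}$ for $i\notin O$. Given $z$ and continuous functions $u_i$, put $\gamma_i=\sup_{J_i}|Z^{Q,z}-u_i(\omega)|$ for $i\in O$. For every neighbourhood $W$ of $Q$ and every $\eps>0$, there is a scheme with outcomes in $W$ whose cost for $z$ is at most
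$$E_QN_s\Big(\sum_{i\in O}\gamma_i1_{J_i}\Big)+\eps.$$
In particular, $K'$ satisfies (K1).
\end{lemma}

\begin{proof}
Put $z_k=z$ and $z_{i-1}=Q_{J_i}z_i$. In the interior of $J_i$ we have $Z^{Q,z}=Z^{Q_{J_i},z_i}$. So $\gamma_i$ is a function of $\omega|_{J_i}$, and it can be approximated in $L^1(Q_{J_i})$ by continuous cylinder functions. Hence $E_{Q'}N_s(\sum_{i\in O}\gamma_i1_{J_i})$ is continuous on the set of $Q'$ with $Q'_{J_i}=Q_{J_i}$ for $i\in O$. Shrink $W$ to an open set on which, for such $Q'$, it is within $\eps/2$ of its value at $Q$.

Fix $\eta>0$. We choose schemes on $J_k,\ldots,J_1$ in this order. Put $z'_k=z$, and let $z'_{i-1}$ be the average of $Q^ez'_i$ over the outcomes chosen on $J_i$. For $i\in O$, use the single outcome $Q_{J_i}$. For $i\notin O$, we require three things:
\begin{itemize}
\item the cost for $z'_i$ is less than $\eta$;
\item every product of $Q_{J_1}\otimes\cdots\otimes Q_{J_{i-1}}$ with outcomes on $J_i,\ldots,J_k$ lies in $W$;
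\item $\|z'_{i-1}-Q_{J_i}z'_i\|_2<\eta$.
\end{itemize}
By separate continuity, the second holds whenever the outcomes on $J_i$ are close enough to $Q_{J_i}$. Take schemes that meet the first two requirements, with outcomes tending to $Q_{J_i}$. By Lemma \ref{lem:S}, the corresponding functions $z'_{i-1}$ tend weakly in $L^2$ to $Q_{J_i}z'_i$. By Mazur's lemma, a mixture of these schemes meets all three.

Concatenate the chosen schemes. Since conditional expectation is a contraction, $\|z'_i-z_i\|_2\leq k\eta$. For $i\in O$, Doob's inequality gives $E\sup_{J_i}|Y-Z^{Q_{J_i},z_i}|\leq2k\eta$. The cost is thus at most $E_QN_s(\sum_{i\in O}\gamma_i1_{J_i})+\eps/2+k\eta+2k^2\eta$. Take $\eta$ small. The case $O=\emptyset$ gives (K1).
\end{proof}

\begin{proposition}\label{prop:nonempty}
The set $K'$ is nonempty.
\end{proposition}

\begin{proof}
Fix $\eps\in(0,1)$, intervals $I_i=[a_i,b_i]$ and functions $z_i$, $1\leq i\leq k$. By scaling, assume that $\sum_i\|z_i\|_\infty^2\leq1$. By compactness it suffices to find $Q\in K$ such that, for each $i$, the scheme with the single outcome $Q_{I_i}$ has cost at most $3\eps$ for $z_i$.

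Let $P\in K$ be $\alpha_0$-regular and Markov, and fix $n$. We take $Q=P^C$, and define $C$ on the intervals $J=[a,b]\in\I_n$ from right to left. When we reach $J$, the law $Q_{[b,1]}$ is known. Let $z^J$ be the vector whose $i$th entry is $Q_{[b,b_i]}z_i$ if $b\leq b_i$, and $0$ otherwise. Put $Z=Z^{P_J,z^J}$ and
$$\beta_J=\inf_{|u|\leq1}E_PN_s\big((|Z-u(\omega)|^2-\eps^2)^+\big)=\inf_{|u|\leq1}\sup_ME_P\int_J(|Z-u(\omega)|^2-\eps^2)\,dM.$$
Here $M$ ranges over the random elements of $\M_s$ carried by $J$. These form a convex set, compact for weak $L^2$ convergence of the masses of dyadic intervals. The last expectation is convex and continuous in $u$. It is affine in $M$, and continuous in $M$ by \eqref{eq:N2}. The minimax theorem \cite{Sion} allows us to exchange $\inf$ and $\sup$, and gives an $M$ with
$$V_J(M,z^J)=\beta_J+\eps^2E_PM(J).$$

Let $C|_J$ be the clock that Lemma \ref{lem:clock} associates with $\lambda|J|^{-s}M$, where $\lambda=\eps^2(1-2^{-s})/704$. For dyadic $J'\subset J$,
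$$E_P[C(J')^2]\leq16\lambda(|J'|/|J|)^sE_PC(J').$$
Hence $22\En_0(C;J)\leq\frac12\eps^2E_PC(J)$, and $\En_{d'}(C)<\infty$ for every $d'<s$. Since $s>\alpha_0-\kappa$, (K2) gives $Q\in K$. By \eqref{eq:s3},
$$\delta(Q_J,z^J)\geq\lambda2^{ns}\beta_J+\tfrac12\eps^2E_PC(J).$$
The left sides telescope in each coordinate, so their sum over $J$ is at most $1$. Therefore
\begin{equation}\label{eq:budget}
\sum_{J\in\I_n}\beta_J\leq2^{-ns}/\lambda,\qquad E_PC([0,1])\leq2/\eps^2.
\end{equation}

We have $(y-\eps)^+\leq(y^2-\eps^2)^+/\eps$ for $y\geq0$. So Lemma \ref{lem:couple} and \eqref{eq:s1} give
$$\inf_uE_QN_s\big((|Z^{Q_J,z^J}-u(\omega)|-2\eps)^+\big)\leq\frac{\beta_J}{\eps}+2|J|^s\,\frac{10E_PC(J)}{\eps}.$$
Sum over $J\subset I_i$. The two remaining end pieces of $I_i$ contribute at most $2\cdot2^{-ns}$ to the cost. By \eqref{eq:budget}, the cost is at most $2\eps+O(2^{-ns})$. Take $n$ large.
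\end{proof}

The next proposition explains the form of (K2). The effect of a clock can be reproduced by switching only on a sparse random set of times. Off that set, the law is left unchanged.

\begin{proposition}\label{prop:thin}
The set $K'$ satisfies (K2).
\end{proposition}

\begin{proof}
Let $P\in K'$, $\alpha$, $C$ and $d'$ be as in (K2), and put $d=\alpha-\kappa<d'$. Fix $I$, a function $z$ with $|z|\leq1$, a neighbourhood $W$ of $P^C_I$, and $\eps\in(0,1)$.

{\it The random set.} Fix a level $\ell$, and a depth $n_L>\ell$ for each $L\in\I_\ell$. Keep each dyadic subinterval of $L$ of level $\ell+1,\ldots,n_L$ with probability $2^{-d}$, all independently. Let $O_L$ be the union of the intervals of level $n_L$ that are kept together with all their ancestors of level greater than $\ell$. Put $\xi=2^{d(n_L-\ell)}1_{O_L}$ on $L$, and write $\mathbf E$ for expectation over these choices. For distinct non-dyadic $t,t'\in L$,
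$$\mathbf E\xi(t)=1,\qquad\mathbf E[\xi(t)\xi(t')]\leq(|L|/|J|)^d,$$
where $J$ is the smallest dyadic interval containing both points. Hence
\begin{align*}
\mathbf E\,\En_0(\xi C;L)&\leq\sum_{J\subset L}\Big(1+\log_2\frac{|L|}{|J|}\Big)\Big(\frac{|L|}{|J|}\Big)^dE_P[C(J)^2]\\
&\leq c\,|L|^{d'}\En_{d'}(C;L),
\end{align*}
with $c$ depending only on $d'-d$. Consequently
\begin{equation}\label{eq:small}
\sum_{L\in\I_\ell}\big(\mathbf E\,\En_0(\xi C;L)+\En_0(C;L)\big)=O(2^{-\ell d'}),
\end{equation}
uniformly in the depths. Since $\xi$ is bounded, (K2) for $K$ shows that $Q^\xi=P^{\xi C}$ lies in $K$.

{\it The law $Q^\xi$ is close to $P^C$.} The factors $Q^\xi_L$ are independent, and $\mathbf E\Delta^{\xi C}_L=\Delta^C_L$. By \eqref{eq:tv}, \eqref{eq:s2} and \eqref{eq:small}, $\|\mathbf EQ^\xi-P^C\|=O(2^{-\ell d'})$. For $|F|\leq1$, the Efron--Stein inequality and \eqref{eq:s1} bound the variance of $E_{Q^\xi}F$ by
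$$\sum_L\mathbf E\|Q^\xi_L-P_L\|^2\leq4\sum_L\mathbf E\,\En_0(\xi C;L)=O(2^{-\ell d'}).$$
So for large $\ell$, and any depths, $Q^\xi_I\in W$ with probability greater than $1/2$.

{\it Thinning lowers the exponent.} Let $g\geq0$ be a deterministic function on $L$, constant on the intervals of level $n_L$. We claim that
\begin{equation}\label{eq:thin}
\mathbf EN_s(g1_{O_L})\leq|L|^{-d}N_\alpha(g).
\end{equation}
Choose $m^\xi\in\M_s$, carried by $O_L$, that attains $N_s(g1_{O_L})$. Since $s\leq1$, we may take it uniform on each interval of level $n_L$. A dyadic $J\subset L$ of level at most $n_L$ overlaps $O_L$ with probability at most $(|J|/|L|)^d$. So $\bar m=|L|^d\,\mathbf Em^\xi$ satisfies
$$\bar m(J)\leq|J|^{d+s}\leq|J|^\alpha,$$
because $s\geq\kappa$. The bound extends to smaller intervals by uniformity, and to larger ones trivially. Thus $\bar m\in\M_\alpha$, which proves \eqref{eq:thin}.

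{\it Choice of the depths.} We choose them from right to left, arbitrarily when $L\not\subset I$. Let $L\subset I$. In the interior of $L$, the martingale $Z^{Q^\xi_I,z}$ equals $Z^{Q^\xi_L,z_L}$, where the function $z_L$ depends only on $\xi$ to the right of $L$. The depths there are already fixed, so $z_L$ has finitely many possible values.

For each of them, $\alpha$-regularity gives $u_L$ with $|u_L|\leq1$ and
$$E_PN_\alpha\big(Z^{P_L,z_L}-u_L(\omega)\big)<\eps|L|^{1+d}.$$
Let $G_L$ equal $\sup_J|Z^{P_L,z_L}-u_L(\omega)|$ on each $J\subset L$ of level $n_L$. By \eqref{eq:N2}, we can take $n_L$ so large that $E_PN_\alpha(G_L)<\eps|L|^{1+d}$ for all possible $z_L$. Since $O_L$ is independent of $z_L$, \eqref{eq:thin} gives
$$\mathbf E\,E_PN_s(G_L1_{O_L})\leq\eps|L|.$$

{\it Conclusion.} Apply Lemma \ref{lem:replace} to $Q^\xi_I$. The partition consists of the intervals of level $n_L$ in each $L\subset I$, and at most two end pieces. Let $O$ index the intervals in the sets $O_L$, with the functions $u_L$, and the end pieces, with the function $0$. On every other interval $J$ we have $Q^\xi_J=P_J\in K'_J$, as required.

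Let $T(\xi)$ be the expectation that appears in that lemma. Apply Lemma \ref{lem:couple} and \eqref{eq:s1} on each $L$. This gives
$$T(\xi)\leq\eps+2\cdot2^{-\ell s}+\sum_{L\subset I}\Big(E_PN_s(G_L1_{O_L})+2|L|^s\,\frac{10E_P(\xi C)(L)}{\eps}\Big).$$
So $\mathbf ET\leq2\eps+O(2^{-\ell s})\leq3\eps$ for large $\ell$. Some $\xi$ therefore has both $Q^\xi_I\in W$ and $T(\xi)\leq6\eps$. We may assume that $W$ is open. Then Lemma \ref{lem:replace} gives a scheme with outcomes in $W$ and cost at most $7\eps$. Hence $P^C\in K'$.
\end{proof}

Thus $K'$ is stable, and minimality gives $K'=K$. It remains to remove the averaging.

\begin{proposition}\label{prop:regular}
The set $K$ contains an $s$-regular Markov law.
\end{proposition}

\begin{proof}
Fix a dyadic interval $I=[a,b]$, a function $z\in\D_0$ with $|z|\leq1$, and $n$ with $2^{-n}\leq|I|$. Put $\theta=2^{-ns/2}$. Let $q$ run over the left endpoints of the intervals of $\I_n$ in $I$, and fix $\psi_q\in\D_0$. Put $\Psi_t=\psi_q(\omega_q)$ for $t\in[q,q+2^{-n})$. For $Q\in K_I$ define
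$$\phi(Q)=\inf_uE_QN_s(\Psi-u(\omega)),\qquad\chi(Q)=\sum_qE_Q\big|E_Q[z(\omega_b)\mid\F_q]-\psi_q(\omega_q)\big|^2.$$
As in Proposition \ref{prop:markov}, $\chi$ is lower semicontinuous. For $g=u(\omega)$, the convergence in \eqref{eq:N2} is uniform on compact sets of paths. By tightness, $E_QN_s(\Psi-u(\omega))$ is a uniform limit of expectations of continuous cylinder functions. So $\phi$ is upper semicontinuous.

Consider any scheme on $I$, and let $Y^0_q=E[z(\omega_b)\mid\F_q\vee\mathcal C_q]$. By Doob's inequality and orthogonality of increments,
$$E\sum_q\sup_{(q,q+2^{-n})}|Y-Y^0_q|^2\leq4.$$
By Jensen's inequality, $\sum_qE|Y^0_q-\psi_q(\omega_q)|^2\leq E\chi(Q^e)$. Now \eqref{eq:N1} with $\eta=\theta$ gives
\begin{equation}\label{eq:grid}
EN_s(Y-\Psi)\leq\theta\big(9+2E\chi(Q^e)\big).
\end{equation}
If the cost of the scheme is less than $\theta$, then $E[\phi(Q^e)-2\theta\chi(Q^e)]<10\theta$. So some outcome satisfies
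\begin{equation}\label{eq:open}
\phi(Q)-2\theta\chi(Q)<10\theta.
\end{equation}

The set of $P\in K$ for which $P_I$ satisfies \eqref{eq:open} is open. It is also dense. Indeed, let $P\in K$ be Markov. Since $K=K'$, there are laws $Q\to P_I$ in $K_I$ satisfying \eqref{eq:open}, and then $P_{[0,a]}\otimes Q\otimes P_{[b,1]}\to P$. Markov laws are dense by Proposition \ref{prop:markov}.

There are countably many choices of $(I,z,n,\{\psi_q\})$. By Baire's theorem and Proposition \ref{prop:markov}, some Markov $P\in K$ lies in all these open sets. Because $P$ is Markov, for given $I,z,n$ we can choose the $\psi_q$ with $\chi(P_I)\leq1$. Combine \eqref{eq:open} with \eqref{eq:grid} for the single outcome $P_I$. This yields
$$\inf_uE_PN_s\big(Z^{P_I,z}-u(\omega)\big)\leq23\cdot2^{-ns/2}.$$
Let $n\to\infty$. The infimum is zero for $z\in\D_0$, and then for all bounded Borel $z$ by Doob's inequality.
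\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:select}]
By Proposition \ref{prop:markov}, $K$ contains a Markov law, and that law is $1$-regular. By Proposition \ref{prop:regular}, if $K$ contains an $\alpha_0$-regular Markov law with $\alpha_0>\kappa$, then it contains a $\max(\kappa,\alpha_0-\kappa/2)$-regular one. After finitely many steps the exponent equals $\kappa$.
\end{proof}

\end{document}
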